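# BIAS CORRECTION FOR DP-MUON: EXACT NOISE THRESHOLDS VIA ANALYTIC CONTINUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine when post-processing can remove the bias that Gaussian privacy noise creates in matrix orthogonalization. An $m\times n$ matrix, $m\le n$, is observed with entrywise noise of standard deviation $\nu$. We seek an update of bounded root-mean-square operator norm whose mean applies a given function $f$ to the clean singular values. When $m$ and $n$ grow proportionally and guarantees are uniform on operator-norm-bounded sets, we find the critical noise level for every continuous odd $f$. It is the largest level at which $f$ continues holomorphically to an explicit planar domain. With less noise, the bias can be made exponentially small in $m$. With more noise, no such update has vanishing bias. For the regularized polar map $(HH^\top+\gamma^2I)^{-1/2}H$, the threshold is $\gamma=\nu(mn)^{1/4}$. For the exact polar factor of matrices with all singular values at least $s$, it is $s^2=\nu^2\big(m+\sqrt{m(n-m)}\big)$. We also prove a finite-size lower bound: when the regularizer is far below the noise level, even constant worst-case bias requires exponentially large updates. This bound covers the Newton–Schulz map of DP-Muon.

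## 1 INTRODUCTION

Differentially private (DP) training usually releases a clipped gradient with Gaussian noise and passes it to an optimizer (Abadi et al., 2016). The optimizer costs no further privacy, but if it is nonlinear, the noise changes its mean update. Tang et al. (2024) showed that this can reduce DP-Adam to a form of DP-SGD, and proposed a correction.

Muon (Jordan et al., 2024) moves a weight matrix along an approximate polar factor of its momentum. Private versions are studied by Kim & Fan (2026), Gaponov et al. (2026), and Shanmugam et al. (2026), the last of whom relate its usefulness to singular-vector recovery. Kim & Fan identify the bias of the orthogonalization step as heat smoothing. Their method, DP-MuonBC, lowers it from order $\nu^2$ to order $\nu^4$ as $\nu\to0$ in fixed dimension. In a wide layer, however, the noise can be as large as the signal in operator norm, and such an expansion is uninformative. This leaves a basic question: *how much privacy noise can any bias correction undo?*

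Several lines of work bear on this question. Stefanski (1989) estimated entire functions of a normal mean without bias by adding imaginary noise, and extrapolation from added real noise goes back to Cook & Stefanski (1994). For smooth matrix functions, Koltchinskii & Zhilova (2021) bound the bias of a bootstrap correction by a power of the noise's operator norm, which does not vanish in our regime. In proportional dimensions, free deconvolution and contour estimators recover spectral distributions and scalar spectral statistics (Mestre, 2008; Arizmendi et al., 2020; Deitmar, 2025). Shrinkage estimates matrix functions with small loss and accepts a bias (Lolas & Ying, 2021). To our knowledge, no earlier result characterizes the matrix maps that can be debiased with bounded updates.

**Our contributions.** First, in proportional dimensions and on bounded sets, we find the exact critical noise level of every continuous odd singular-value map. The converse holds for arbitrary randomized post-processing. Second, for sufficiently large matrices we give a non-asymptotic correction of the regularized polar map that works at any fixed margin from its threshold. Its bias is exponentially small for every input, so it applies along an adaptive trajectory. Third, we show that orthogonalizing singular values of size $s\ll\nu(mn)^{1/4}$ in the mean, for inputs of arbitrary rank, needs updates exponentially large in $\nu(mn)^{1/4}/s$. For linear losses, this gives an exponential separation between adding noise before and after regularized orthogonalization.

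The upper bounds rest on an operator-norm inequality for Wick products of a rectangular Gaussian matrix. It is a finite-dimensional relative of the inequalities of Bożejko (1991) and Lehner (1999); Bandeira et al. (2026) also use creation and annihilation operators for matrix concentration. The converse combines the second-moment method for spiked matrices (Perry et al., 2018) with evaluation of noncommutative power series at row contractions, as in Jury et al. (2021). For square matrices, our domain is a union of the regions introduced by Biane (1997).

**Organization.** Section 2 states the classification. Section 3 gives the correction and its finite-size guarantees. Section 4 treats noise far beyond the threshold. Proofs are in the appendices.

## 2 CORRECTABLE MAPS

**Setting.** Let $m\le n$. Given the past and the current lot, the DP-Muon momentum has the form
$$Y=H+\nu Z .$$
Here $H\in\mathbb R^{m\times n}$ is the pre-noise momentum and $Z$ has independent standard Gaussian entries. With noise multiplier $\sigma$, clipping threshold $C$ and lot normalization $B$, we have $\nu=\sigma C/B$. We call
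$$\tau:=\nu(mn)^{1/4}$$
the *noise level*. For an odd real function $f$ and a singular value decomposition $H=\sum_i\sigma_iu_iv_i^\top$, put $Q_f(H)=\sum_if(\sigma_i)u_iv_i^\top$. The sign function gives $\mathrm{Polar}(H)$, and
$$f_\gamma(x):=\frac{x}{\sqrt{x^2+\gamma^2}}$$
gives the regularized polar map.

**Bias and magnitude.** A *rule* is a measurable, possibly randomized map $O:\mathbb R^{m\times n}\to\mathbb R^{m\times n}$. Its bias for a target $Q$ and its magnitude on a class $\mathcal H$ are
$$b(O)=\sup_{H\in\mathcal H}\|\mathbb E\,O(Y)-Q(H)\|_{\rm op},\qquad K(O)=\sup_{H\in\mathcal H}\big(\mathbb E\|O(Y)\|_{\rm op}^2\big)^{1/2}.$$
These are the two quantities through which a correction enters the stationarity bound of Kim & Fan (2026).

Fix a floor $s_0\ge0$, and let $\mathcal H(s_0,R)$ contain the matrices whose $m$ singular values all lie in $[s_0,R]$. Fix a sequence of shapes with $m\to\infty$ and $m/n\to c\in(0,1]$. We call $f$ *correctable at level $\tau$* if, with $\nu=\tau(mn)^{-1/4}$, for every $R>s_0$ some sequence of rules has bounded magnitude and vanishing bias for $Q_f$ on $\mathcal H(s_0,R)$.

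**The domain.** Put $\vartheta=1/c-1$. For $z\in\mathbb C$ and $s\ge0$, define
$$\rho(z,s)=\sqrt c\;\frac{s^2+\sqrt{|z|^4+\vartheta\,|z^2-s^2|^2}}{|z^2-s^2|^2},$$
with $\rho(\pm s,s)=\infty$, and let
$$\Omega_\tau=\{z\in\mathbb C:\ \tau^2\rho(z,s)>1\text{ for some }s>s_0\}.$$

**Theorem 2.1** (Classification of correctable maps)**.** *Let $f$ be continuous and odd on $\{x\in\mathbb R:|x|\ge s_0\}$, and let $\tau>0$.*

*(i) If $f$ is correctable at level $\tau$, then $f$ extends holomorphically to $\Omega_\tau$.*

*(ii) If $f$ extends holomorphically to $\Omega_\tau$, then $f$ is correctable at every level $\tau'<\tau$. The bias can be taken to be $O(e^{-\kappa m})$, where $\kappa>0$ depends on $f,c,\tau',s_0,R$.*

The critical level of $f$ is therefore the supremum of those $\tau$ for which $f$ extends to $\Omega_\tau$.

**Corollary 2.2** (Thresholds for orthogonalization)**.**

*(a) For $s_0=0$, the map $f_\gamma$ is correctable if $\gamma>\tau$, and is not if $\gamma<\tau$.*

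*(b) For $s_0>0$, the polar factor is correctable if $s_0>s_*$, and is not if $s_0<s_*$, where*
$$s_*^2=\tau^2\big(\sqrt c+\sqrt{1-c}\big)=\lim\ \nu^2\big(m+\sqrt{m(n-m)}\big).$$

*(c) For $s_0=0$, a map that is not real-analytic, such as hard clipping of singular values, is not correctable at any positive level.*

The threshold in (a) is the strength at which a rank-one signal first produces an outlying singular value (Baik et al., 2005; Benaych-Georges & Nadakuditi, 2012). Thus, for this map, inputs of arbitrary rank have the same threshold as inputs of rank one. The threshold in (b) is strictly larger than $\tau$ when $c<1$. Both lie below the operator norm $\nu(\sqrt m+\sqrt n)$ of the noise, by a factor of two for square matrices and by an unbounded factor as $c\to0$. The proofs are in Appendix B.

## 3 THE CORRECTION AND ITS FINITE-SIZE GUARANTEES

**Inverse heat flow.** Let $h(z)=\sum_jh_jz^{2j+1}$ be entire of exponential type, with real coefficients. Extend $Q_h$ to complex matrices by $Q_h(X)=\sum_jh_j(XX^\top)^jX$. Following Stefanski (1989), define
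$$T_h(Y):=\mathbb E_U\,Q_h(Y+i\nu U),$$
where $U$ is an independent copy of $Z$. This rule is real and exactly unbiased for $Q_h$. The difficulty is to bound its magnitude when $h$ approximates the target closely.

We say that $h$ has *bandwidth $\xi$* if it is bounded on $\mathbb R$ and has exponential type at most $\xi$. Writing $\|h\|_\infty$ for its supremum on $\mathbb R$, we then have $|h(z)|\le\|h\|_\infty e^{\xi|\operatorname{Im}z|}$ (Boas, 1954, Chapter 6).

**Theorem 3.1** (Magnitude of the inverse heat flow)**.** *Let $0<\epsilon\le1$ and $m\ge8000\,\epsilon^{-3}\log(m+n)$. If $h$ has bandwidth $\xi$ with $\tau\xi\le\epsilon^2m/80$, then for every $H\in\mathbb R^{m\times n}$,*
$$\big(\mathbb E\|T_h(H+\nu Z)\|_{\rm op}^2\big)^{1/2}\le72\,\epsilon^{-2}\sqrt{n/m}\;e^{(1+2\epsilon)\tau\xi}\,\|h\|_\infty .$$

So undoing the noise costs at most about as much as moving the argument of $h$ a distance $\tau$ off the real axis.

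**Corollary 3.2** (Exponentially small bias on all inputs)**.** *There is a universal constant $A$ with the following property. If $0<\eta\le1$, $\gamma\ge(1+\eta)\tau$ and $m\ge A\eta^{-3}\log(m+n)$, then an explicit rule $T$ for $Q_{f_\gamma}$ satisfies, on all of $\mathbb R^{m\times n}$,*
$$b(T)\le e^{-\eta^2m/1280},\qquad K(T)\le A\eta^{-3}\sqrt{n/m}.$$

**Privacy and adaptivity.** Applying $T$ to the private momentum is post-processing, so the privacy guarantee of DP-Muon is unchanged. Since Corollary 3.2 holds for every $H$, both bounds hold conditionally at each step of an adaptive run. As for DP-MuonBC, the reference is the current pre-noise momentum. The proofs are in Appendix C.

## 4 THE COST OF CORRECTION BEYOND THE THRESHOLD

We now allow large updates and ask only for constant bias. Let $K_*(s)$ be the infimum of the magnitudes of rules with bias at most $1/2$ for $\mathrm{Polar}$, on the class of matrices whose *nonzero* singular values are at least $s$.

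**Theorem 4.1** (Exponential cost of resolution)**.** *For all $m\le n$ and $0<s<\tau/16$,*
$$K_*(s)\ge(n/m)^{1/4}\exp\!\Big(\frac{\tau}{16s}\Big).$$
*This bound uses only the input $0$ and rank-one inputs with singular value in $[s,\tau]$. If also $m\ge\max\{8000\log(m+n),\,102\,\tau/s\}$, then*
$$K_*(s)\le85\sqrt{n/m}\,\exp(4\tau/s).$$

**Newton–Schulz.** DP-Muon divides its input by $(\gamma^2+\|H\|_F^2)^{1/2}$ and then applies Newton–Schulz steps, each sending a singular value $x\in[0,1]$ into $[x,1]$. Because of the Frobenius normalization, this map is not of the form $Q_f$, and Theorem 2.1 does not classify it. The lower bound does apply.

**Corollary 4.2** (Limit for any correction of DP-Muon)**.** *Let the target be $Q_{f_\gamma}$, or the Newton–Schulz map with regularizer $\gamma$ and any number of steps. If $\gamma<\tau/32$, every rule with bias at most $1/3$ on $\mathbb R^{m\times n}$ has magnitude at least $(n/m)^{1/4}e^{\tau/(32\gamma)}$.*

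**A fixed privacy budget.** Neither memory nor more iterations can avoid this cost, but a different mechanism can. We use $\mu$-Gaussian differential privacy ($\mu$-GDP; Dong et al., 2022), with add/remove adjacency and fixed normalization.

**Proposition 4.3** (The order of noise and orthogonalization)**.** *Consider $N$ records with linear losses, whose gradients have Frobenius norm at most $C$ and mean $\bar G$. Put $\tau=C(mn)^{1/4}/(N\mu)$ and assume $32\gamma<\tau\le C$. Measure bias for $Q_{f_\gamma}(\bar G)$, and magnitude, in the worst case over such datasets.*

*(i) Take any number of full-batch gradient releases with i.i.d. Gaussian noise, calibrated to $\mu$-GDP in total. Every direction computed from them with bias at most $1/3$ has magnitude at least $(n/m)^{1/4}e^{\tau/(32\gamma)}$.*

*(ii) Adding Gaussian noise to $Q_{f_\gamma}(\bar G)$ gives a $\mu$-GDP direction with zero bias and magnitude at most $1+3(n/m)^{1/4}\tau/\gamma$.*

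The proofs are in Appendix D.

## 5 CONCLUSION AND FUTURE DIRECTIONS

In proportional dimensions, the noise that post-processing can undo is set by the complex singularities of the target map. This yields exact thresholds for regularized and exact orthogonalization.

Our results concern worst-case bias and update magnitude, and do not assert that a corrected direction lowers the training loss. The constants in the upper bounds are large. The magnitude bounds use the exact expectation in $T_h$; finitely many probes preserve the mean but add variance. A cheap implementation, the behavior exactly at the critical level, and a classification of Frobenius-normalized maps remain open.

## A TWO BASIC ESTIMATES

This appendix proves the inequality for Wick products (Lemma A.2) and a bound on the response of any rule to rank-one signals (Lemma A.3).

### A.1 Operators on Gaussian polynomials

For $X\in\mathbb C^{m\times n}$, let $\hat X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Block indices $1$ and $2$ refer to the sizes $m$ and $n$.

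For a polynomial $P$ in the entries of $Z$, its *Wick ordering* is ${:}P{:}(Z)=\mathbb E_UP(Z+iU)$. This sends monomials to products of Hermite polynomials. If $P$ is homogeneous of degree $k$, then ${:}P{:}$ is its orthogonal projection onto Hermite degree $k$.

Let $V_\ell$ be the $\mathbb C^{m+n}$-valued polynomials of degree at most $\ell$, with the Gaussian $L^2$ inner product. Matrix polynomials act by multiplication. For an operator $X$, let $\|X\|_\ell$ be the supremum of $|\langle\varphi,X\psi\rangle|$ over unit vectors $\varphi,\psi\in V_\ell$.

For each entry $e$ of $Z$, put $a_e=\partial/\partial Z_e$. Its adjoint is $a_e^*=Z_e-a_e$. These operators lower and raise Hermite degree by one, and satisfy the standard relations
$$[a_e,a_{e'}^*]=\delta_{ee'},\qquad\sum_e\|a_e\psi\|^2\le\ell\|\psi\|^2\quad(\psi\in V_\ell),\qquad{:}Z_eP{:}=a_e^*\,{:}P{:}+{:}P{:}\,a_e.\tag{1}$$
Write $\hat Z=\sum_eZ_eA_e$ and $\mathbf a=\sum_eA_ea_e$, so that $\hat Z=\mathbf a+\mathbf a^*$. Define
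$$\mathcal E(X)=\sum_{e,e'}a_{e'}^*A_eXA_{e'}a_e,\qquad\mathcal S(B)=\operatorname{diag}\big((\operatorname{tr}B_{22})I_m,\ (\operatorname{tr}B_{11})I_n\big).$$

**Lemma A.1** (Elementary bounds)**.**

*(a) For a matrix polynomial $X$, we have $\|\mathcal E(X)\|_\ell\le2\ell\|X^\top\|_\ell$.*

*(b) For a constant matrix $B\succeq0$ and $\psi\in V_{\ell-1}$,*
$$\langle\mathbf a^*\psi,B\mathbf a^*\psi\rangle\le\langle\psi,\mathcal S(B)\psi\rangle+2\ell\|B\|_{\rm op}\|\psi\|^2.$$

*(c) Suppose the block $P=X_{12}$ of a matrix polynomial $X$ is real and has degree at most $k$, where $k\ge1$. For $\delta>0$, put $\ell=k\lceil\log(m+n)/(\delta k)\rceil$. Then $\ell\le k+\delta^{-1}\log(m+n)$ and*
$$(\mathbb E\|P\|_{\rm op}^2)^{1/2}\le e^{\delta k/2}\|X\|_\ell .$$

*Proof.* (a) Let $\partial_{ij}$ be the $(i,j)$ entry of $\mathbf a$. Each $a_e$ occurs twice among these entries, and the others vanish. Expanding gives
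$$\langle\varphi,\mathcal E(X)\psi\rangle=\sum_{i,l}\sum_{j,k}\langle\partial_{kl}\varphi_i,\ X_{jk}\,\partial_{ij}\psi_l\rangle .$$
For fixed $i,l$, the inner sum is the form of $X^\top$ on the vectors $(\partial_{kl}\varphi_i)_k$ and $(\partial_{ij}\psi_l)_j$ in $V_\ell$. By (1), their squared norms sum over $i,l$ to at most $2\ell\|\varphi\|^2$ and $2\ell\|\psi\|^2$. Apply Cauchy–Schwarz.

(b) By (1), $\mathbf aB\mathbf a^*=\sum_eA_eBA_e+\mathcal E(B)$. Direct calculation gives
$$\sum_eA_eBA_e=\mathcal S(B)+\begin{pmatrix}0&B_{21}^\top\\B_{12}^\top&0\end{pmatrix}.$$
The last matrix has norm at most $\|B\|_{\rm op}$. Now use (a) on $V_{\ell-1}$.

(c) Let $p=\ell/k$. Since $P$ is real, $\hat P$ is self-adjoint and $\|\hat P\|_\ell\le\|X\|_\ell$. For a constant basis vector $e_i$ and $j\le p$, we have $\hat P^je_i\in V_\ell$. Hence
$$\mathbb E\|P\|_{\rm op}^{2p}\le\sum_i\|\hat P^pe_i\|^2\le(m+n)\|X\|_\ell^{2p}.$$
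Finally, $(m+n)^{1/(2p)}\le e^{\delta k/2}$. □

### A.2 Wick products with interlaced matrices

**Lemma A.2** (Operator-norm bound for Wick products)**.** *Let $\Gamma$ be an invertible complex matrix with $\Gamma^\top=\Gamma$ and $\|\Gamma\|_{\rm op}\le1$. Suppose $\theta\ge1$ and $\lambda>0$ satisfy*
$$\theta\|\Gamma_{12}\|_F^2+\|\Gamma_{22}\|_F^2\le\lambda\theta,\qquad\theta\|\Gamma_{11}\|_F^2+\|\Gamma_{12}\|_F^2\le\lambda.\tag{2}$$
*Then $X_k={:}\Gamma(\hat Z\Gamma)^k{:}$ satisfies*
$$\|X_k\|_\ell\le\theta(k+1)\big(\sqrt\lambda+\sqrt{8\ell\theta}\big)^k.$$
*If also $n\le\lambda\theta$ and $m\le\lambda$, the same bound holds for $M_k={:}\hat Z(\Gamma\hat Z)^{k-1}{:}$, $k\ge1$.*

*Proof.* Put $D=\operatorname{diag}(\theta I_m,I_n)$, $r_1=\sqrt{\lambda+2\ell\theta}$ and $r_2=\sqrt{2\ell\theta}$. Condition (2) says that $\mathcal S(\Gamma^*D\Gamma)\preceq\lambda D$. Lemma A.1(b) therefore gives
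$$\|D^{1/2}\Gamma\mathbf a^*\psi\|\le r_1\|D^{1/2}\psi\|\qquad(\psi\in V_{\ell-1}).$$
Only the component of $\psi$ in $V_{\ell-i}$ contributes to $\|(\Gamma\mathbf a^*)^i\|_\ell$. Iterating, and applying the same argument to $\bar\Gamma$ and taking adjoints, we get
$$\|(\Gamma\mathbf a^*)^i\|_\ell\le\sqrt\theta\,r_1^i,\qquad\|(\mathbf a\Gamma)^i\|_\ell\le\sqrt\theta\,r_1^i.\tag{3}$$

For a matrix polynomial $P$, two applications of the last identity in (1) give
$${:}\hat ZP\hat Z{:}=\mathbf a^*\,{:}P\hat Z{:}+{:}\hat ZP{:}\,\mathbf a-\mathbf a^*\,{:}P{:}\,\mathbf a+\mathcal E({:}P{:}).$$
Take $P=\Gamma(\hat Z\Gamma)^{k-2}$ and multiply by $\Gamma$ on both sides. For the formal series $X(t)=\sum_kt^kX_k$, this yields
$$(1-t\Gamma\mathbf a^*)\,X(t)\,(1-t\mathbf a\Gamma)=\Gamma+t^2\,\Gamma\mathcal E(X(t))\Gamma .$$
Inverting the outer factors,
$$X_k=\sum_{i+j=k}(\Gamma\mathbf a^*)^i\Gamma(\mathbf a\Gamma)^j+\sum_{i+j+l=k-2}(\Gamma\mathbf a^*)^i\Gamma\mathcal E(X_l)\Gamma(\mathbf a\Gamma)^j.\tag{4}$$
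The right factors and the adjoints of the left factors preserve $V_\ell$, so their norms may be multiplied. Also $X_l^\top=X_l$. By (3) and Lemma A.1(a), the numbers $x_k=\|X_k\|_\ell$ obey
$$x_k\le\theta(k+1)r_1^k+r_2^2\sum_{i+j+l=k-2}r_1^{i+j}x_l.\tag{5}$$
The solution of (5) with equality has generating function
$$\frac{\theta}{(1-r_1t)^2-r_2^2t^2}=\frac{\theta}{(1-(r_1+r_2)t)(1-(r_1-r_2)t)}.$$
Its $k$th coefficient is at most $\theta(k+1)(r_1+r_2)^k$. Since $r_1+r_2\le\sqrt\lambda+\sqrt{8\ell\theta}$, the first claim follows.

Under the additional conditions, $\mathcal S(I)\preceq\lambda D$, so $\|\mathbf a^*\psi\|\le r_1\|D^{1/2}\psi\|$ on $V_{\ell-1}$. Thus the bounds in (3) also hold for $\mathbf a^*(\Gamma\mathbf a^*)^{i-1}$ and $(\mathbf a\Gamma)^{i-1}\mathbf a$. Since $X_k=\Gamma M_k\Gamma$, we may cancel the outer copies of $\Gamma$ in (4). Using $\|X_l\|_\ell\le\|M_l\|_\ell$ for $l\geq1$, we obtain (5) for $x_0=1$ and $x_k=\|M_k\|_\ell$. □

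### A.3 Expansion of the corrected update

Let $h$ be as in Section 3; polynomials are included. Expand $Q_h(H+X)=\sum_{k\ge0}P_k(X)$ into homogeneous polynomials. The sum $\sum_k\|P_k(X)\|_{\rm op}$ grows at most exponentially in $\|X\|_{\rm op}$, so Gaussian expectations may be taken term by term. Hence
$$T_h(H+\nu Z)=Q_h(H)+\sum_{k\ge1}\nu^k\,{:}P_k{:}(Z),\qquad\mathbb E\,T_h(H+\nu Z)=Q_h(H).\tag{6}$$
For real $W$, the $(1,2)$ block of $(z-\hat W)^{-1}$ is $(z^2-WW^\top)^{-1}W$. Put $G=G(z)=(z-\hat H)^{-1}$. Cauchy's formula and the Neumann series give
$$P_k(X)=\frac1{2\pi i}\oint h(z)\,\big[G(\hat XG)^k\big]_{12}\,dz.\tag{7}$$
Here we may use any cycle that avoids $0$ and winds once around each $\pm\sigma_i(H)$.

### A.4 Response to a rank-one signal

Let $J=[I_m\ \ 0]$, and let $u\in\mathbb R^m$ and $v\in\mathbb R^n$ be independent uniform unit vectors.

**Lemma A.3** (Holomorphic response)**.** *Suppose $\mathbb E\|O(H_0+\nu Z)\|_{\rm op}^2\le K^2$. For either choice of $\Xi$ below, the function $g(x)=\mathbb E\langle\Xi,O(H_0+x\Xi+\nu Z)\rangle_F$ extends to an entire function.*

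*(a) If $\Xi=uv^\top$, then $g$ is odd, and $|g(z)|^2\le K^2\sqrt{m/n}\;t(1-t^2)^{-3/2}$ for $t=|z|^2/\tau^2<1$.*

*(b) If $\Xi=uu^\top J$, then $|g(z)|^2\le K^2(1-2t)^{-3/2}$ for $t=|z|^2/(\nu^2m)<1/2$.*

*Proof.* A Gaussian change of measure gives $g(z)=\mathbb E\langle\Lambda_z,O(H_0+\nu Z)\rangle_F$, with the bilinear pairing and
$$\Lambda_z=\mathbb E_\Xi\Big[\Xi\exp\Big(\frac{z\langle\Xi,Z\rangle_F}{\nu}-\frac{z^2}{2\nu^2}\Big)\Big].$$
This expression is entire. Let $\chi=\langle\Xi,\Xi'\rangle_F$ for an independent copy $\Xi'$. Cauchy–Schwarz and Gaussian integration give
$$|g(z)|^2\le mK^2\,\mathbb E\|\Lambda_z\|_F^2=mK^2\,\mathbb E\big[\chi e^{|z|^2\chi/\nu^2}\big].$$
The odd moments of $\sqrt m\langle u,u'\rangle$ and $\sqrt n\langle v,v'\rangle$ vanish, and their even moments are at most the Gaussian ones. Expanding the exponential, we may therefore replace them by independent standard Gaussians $g_1,g_2$. Now use
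$$\mathbb E[g_1g_2e^{tg_1g_2}]=t(1-t^2)^{-3/2},\qquad\mathbb E[g_1^2e^{tg_1^2}]=(1-2t)^{-3/2}.$$
In (a), $g$ is odd because $\Xi$ and $-\Xi$ have the same law. □

## B PROOF OF THEOREM 2.1

### B.1 Geometry of the domain

We write $w=z^2$ and $\Delta=|w-s^2|^2$. Note that $\rho$ depends on $z$ only through $w$.

**Lemma B.1** (Properties of $\rho$)**.**

*(a) The function $\rho$ is continuous into $(0,\infty]$ and nonincreasing in $|\operatorname{Im}z|$. Moreover, $\rho(z,s)\le|\operatorname{Im}z|^{-2}$ and $\rho(z,0)=|z|^{-2}$.*

*(b) For fixed $s>0$, the set $\{\tau^2\rho>1\}$ is connected in the $w$-plane. In the $z$-plane, each of its components contains $s$ or $-s$.*

*(c) We have $\rho(z,s)=\inf_{\zeta>0}\rho_\zeta(s^2)$, where*
$$\rho_\zeta(t)=\sqrt c\,\Big[\frac{t+\zeta/2+|w|^2/(2\zeta)}{|w-t|^2}+\frac{\vartheta}{2\zeta}\Big]$$
*is convex in $\zeta$ and quasi-concave in $t\ge0$. Hence $\{s:\tau^2\rho(z,s)>1\}$ is an interval.*

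*Proof.* For (a), write
$$\frac{\rho}{\sqrt c}=\frac1{2|z-s|^2}+\frac1{2|z+s|^2}+\frac{\vartheta}{|z|^2+\sqrt{|z|^4+\vartheta\Delta}},$$
omitting the last term if $\vartheta=0$. Each of $|z|$ and $|z\pm s|$ increases with $|\operatorname{Im}z|$ and is at least $|\operatorname{Im}z|$. When all three equal $y$, the right side is $\sqrt{1+\vartheta}/y^2=1/(\sqrt c\,y^2)$.

For (b), $\rho/\sqrt c$ is $|s/(w-s^2)|^2$ plus the Euclidean norm of the holomorphic vector $\big(w/(w-s^2)^2,\ \sqrt\vartheta/(w-s^2)\big)$. It is thus subharmonic away from its poles, and it vanishes at infinity. By the maximum principle, each component contains a pole.

For (c), use $\sqrt x=\inf_{\zeta>0}(\zeta/2+x/(2\zeta))$. A positive affine function divided by a nonnegative convex function is quasi-concave, and so is an infimum of quasi-concave functions. □

### B.2 Necessity

Assume that $f$ is correctable at level $\tau$, and put $\alpha=\lim\nu^2m=\tau^2\sqrt c$. In Steps 1 and 2, fix $s>s_0$ and take rules with magnitude at most $K$ and vanishing bias on $\mathcal H(s_0,s+1)$.

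**Step 1: real-analyticity.** Apply Lemma A.3(b) at $H_0=sJ$. For small real $x$, the matrix $sJ+x\Xi$ lies in the class and $\langle\Xi,Q_f(sJ+x\Xi)\rangle_F=f(s+x)$. Hence the functions $g$ converge to $f(s+\cdot)$ on a real interval. They are uniformly bounded on a fixed disc, so Montel's theorem shows that $f$ is analytic at $s$. Thus $\phi(w)=f(\sqrt w)/\sqrt w$ is analytic at $s^2$.

**Step 2: a bound on Taylor coefficients.** Expand, in three noncommuting letters,
$$\Phi_s(x_1,x_2,x_3):=(s+x_2)\,\phi\big((s+x_1)(s+x_2)+x_3\big)=\sum_\omega c_\omega x^\omega .$$
The sum is over words $\omega$. It converges absolutely for matrices of small operator norm, uniformly in their size. If $X=[X'\ \ X'']$ is small, with $X'$ square, then the transposed left block of $Q_f(sJ+X)$ equals $\Phi_s(X',X'^\top,X''X''^\top)$.

Give the letters degrees $1,1,2$ and weights $\alpha_1=\alpha_2=\alpha$, $\alpha_3=\vartheta\alpha^2$. Let $\alpha^\omega$ be the product of the weights in $\omega$. We claim that
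$$\sum_{\deg\omega=k}|c_\omega|^2\alpha^\omega\le K^2\qquad\text{for every }k.\tag{8}$$

Replace $O$ by $O\,\mathbf 1\{\|O\|_{\rm op}\le m\}$. This changes its mean on the class by at most $K^2/m$. Use the norm $\|V\|_2^2=\mathbb E\|V\|_F^2/m$. For small fixed $\epsilon>0$ and an independent copy $\tilde Z$ of $Z$, put
$$V(Z)=\mathbb E\big[O(sJ+\epsilon\nu Z+\nu\tilde Z)\mid Z\big].$$
The event $\|Z\|_{\rm op}\le3\sqrt n$ has probability at least $1-e^{-n/2}$, and on it $sJ+\epsilon\nu Z$ lies in the class. Consequently $\|O(sJ+\sqrt{1+\epsilon^2}\,\nu Z)\|_2\le K+o(1)$.

After averaging over the randomness of the rule, $V$ is the image of this last function under the Ornstein–Uhlenbeck operator with correlation $\epsilon/\sqrt{1+\epsilon^2}$. So the part of $V$ of Hermite degree $k$ has norm at most $\epsilon^k(K+o(1))$.

Write $Z=[Z'\ \ Z'']$, and let $Z^\omega$ be the word $\omega$ evaluated at $(\nu Z',\nu Z'^\top,\nu^2Z''Z''^\top)$. Since the bias vanishes, the transposed left block of $V$ equals
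$$\sum_{\deg\omega\le k}\epsilon^{\deg\omega}c_\omega Z^\omega$$
up to an error of norm $O(\epsilon^{k+1})+o(1)$. The implied constant does not depend on $m$, and the exceptional event contributes $o(1)$. Project onto Hermite degree $k$, divide by $\epsilon^k$, and let first $m\to\infty$ and then $\epsilon\to0$. We obtain
$$\limsup_m\Big\|\sum_{\deg\omega=k}c_\omega\,{:}Z^\omega{:}\Big\|_2\le K.$$

By Wick's formula, $\mathbb E\operatorname{tr}[({:}Z^{\omega'}{:})^\top{:}Z^\omega{:}]$ is a sum over pairings of the $k$ Gaussian factors of one word with those of the other. As in Wigner's moment count, a pairing leaves $k+1$ free indices only if it is noncrossing and matches each factor with its transpose. All other pairings leave at most $k$. The only pairing of the first kind is the nested one, with $\omega=\omega'$. After division by $m$, the inner product therefore tends to $\alpha^\omega\mathbf 1\{\omega=\omega'\}$. This proves (8).

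**Step 3: convergence at $2\times2$ matrices.** If $\vartheta=0$, set the third variable to zero and omit its terms from now on. For a positive definite $2\times2$ matrix $\Pi$, let $\mathcal B_\Pi$ be the open convex set of triples of complex $2\times2$ matrices with
$$\sum_j\alpha_j^{-1}X_j\Pi X_j^*\prec\Pi .$$
If the left side is at most $q\Pi$, then the sum of $\|X^\omega\Pi^{1/2}\|_F^2/\alpha^\omega$ over words of length $k$ is at most $q^k\operatorname{tr}\Pi$. These words have degrees between $k$ and $2k$, so by (8) the corresponding sum of $|c_\omega|^2\alpha^\omega$ is at most $(k+1)K^2$. By Cauchy–Schwarz, $\Phi_s$ converges locally uniformly on $\mathcal B_\Pi$ and is holomorphic there.

For small real $\epsilon$, the identity
$$\Phi_{s+\epsilon}(X)=\Phi_s(X_1+\epsilon I,X_2+\epsilon I,X_3)$$
holds near $X=0$. Given $r<1$, the identity theorem extends it to $r\mathcal B_\Pi$ for all sufficiently small $\epsilon$. Hence $\Phi_s(X)$ is jointly real-analytic in $s>s_0$ and $X\in\mathcal B_\Pi$.

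**Step 4: reaching every point of the domain.** Let $\mathcal U=\{(w,s):s>s_0,\ \tau^2\rho>1\}$. If $\vartheta=0$, remove the points with $w=0$. By Lemma B.1(b), each slice of $\mathcal U$ at fixed $s$ is connected and contains $w=s^2$. So the open set $\mathcal U$ is connected.

On $\mathcal U$, define the real-analytic functions
$$p=\frac1{s^2+\sqrt{|w|^2+\vartheta\Delta}},\qquad p_0=1-ps^2,\qquad r=\vartheta p^2\Delta,\qquad q=\frac{p\Delta}{\alpha}.$$
Then $p_0>0$, $q=1/(\tau^2\rho)<1$, and $p_0^2=p^2|w|^2+r$. The last identity gives
$$p\,(s^2p_0+p|w|^2)+r=p_0.\tag{9}$$
With $d=w-s^2$ and $\Pi=\operatorname{diag}(p_0,p)$, take
$$X_1=pd\begin{pmatrix}s&\bar w\\0&0\end{pmatrix},\qquad X_2=pd\begin{pmatrix}0&0\\1&s\end{pmatrix},\qquad X_3=rd\begin{pmatrix}1&s\\0&0\end{pmatrix}.$$
By (9),
$$\sum_j\alpha_j^{-1}X_j\Pi X_j^*=q\operatorname{diag}\big(p(s^2p_0+p|w|^2)+qr,\ p\big)\preceq q\Pi,$$
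so $X\in\mathcal B_\Pi$. For the vectors $\mathsf u=(p_0,ps)^\top$ and $\mathsf v=(sp_0,pw)^\top$, direct calculation using (9) gives
$$(s+X_2)\mathsf u=\mathsf v,\qquad(s+X_1)\mathsf v+X_3\mathsf u=w\,\mathsf u.$$
Thus $\mathsf u$ is an eigenvector of $(s+X_1)(s+X_2)+X_3$ with eigenvalue $w$. Define
$$\Psi(w,s)=\frac{(\Phi_s(X)\,\mathsf u)_1}{sp_0}.$$
By Step 3, $\Psi$ is real-analytic on $\mathcal U$. Near the curve $w=s^2$, the triple $X$ is small, so $\Phi_s(X)\mathsf u=\phi(w)\mathsf v$ and $\Psi=\phi(w)$. Since $\mathcal U$ is connected, $\partial_{\bar w}\Psi$ and $\partial_s\Psi$ vanish throughout $\mathcal U$. By Lemma B.1(c), the admissible $s$ for a given $w$ form an interval. Hence $\Psi$ is a single-valued holomorphic extension of $\phi$.

It remains to restore $w=0$ when $\vartheta=0$ and $0\in\Omega_\tau$. In this case $s^2<\alpha$ for some $s>s_0$. Evaluating $\Phi_s$ at $(xI,0,0)$ extends $s\phi(s^2+sx)$ to $|x|^2<\alpha$. The corresponding disc in $w$ contains $0$ and lies in $\{\tau^2\rho>1\}$, so the singularity at $0$ is removable.

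Therefore $z\phi(z^2)$ is holomorphic on $\Omega_\tau$. It equals $f(x)$ for real $|x|>s_0$, and at $\pm s_0$ by continuity. □

### B.3 Sufficiency

Let the noise level be $\tau'<\tau$. Fix $R$ and $\tau''\in(\tau',\tau)$. The set
$$E=\{z:\ \tau''^2\rho(z,s)\ge1\text{ for some }s\in[s_0,R]\}$$
is a compact subset of $\Omega_\tau$ containing $\pm[s_0,R]$. Choose a cycle $\mathcal C$ in $\Omega_\tau\setminus(E\cup\{0\})$ that winds once around $E$. Let $y>0$ be its distance from $E\cup\{0\}$.

For $H\in\mathcal H(s_0,R)$ and $z\in\mathcal C$, put $g_{ab}=\|G_{ab}\|_F^2$ and $\Delta_i=|w-\sigma_i^2|^2$. Then
$$g_{11}=\sum_i\frac{|w|}{\Delta_i},\qquad g_{12}=\sum_i\frac{\sigma_i^2}{\Delta_i},\qquad g_{22}=g_{11}+\frac{n-m}{|w|}.$$
The contraction $\Gamma=yG$ satisfies (2) with
$$\theta=\sqrt{g_{22}/g_{11}},\qquad\lambda=y^2\big(g_{12}+\sqrt{g_{11}g_{22}}\big),$$
and $\theta$ is bounded uniformly in $m$, $H$ and $z$. With $m/n$ in place of $c$, the arithmetic–geometric mean inequality gives
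$$\frac{\nu^2\lambda}{y^2}\le\tau'^2\inf_{\zeta>0}\frac1m\sum_i\rho_\zeta(\sigma_i^2)\le\tau'^2\inf_{\zeta>0}\ \max_{t\in[s_0^2,R^2]}\rho_\zeta(t)=\tau'^2\max_{s\in[s_0,R]}\rho(z,s).$$
The equality is Sion's (1958) minimax theorem. It applies because $\rho_\zeta(t)$ is continuous, convex in $\zeta$, and quasi-concave in $t$ on a compact interval. The right side is at most $(\tau'/\tau'')^2+o(1)$, uniformly on $\mathcal C$.

Since $\nu^2=O(1/m)$, Lemma A.2 now provides constants $\delta,A'>0$ such that, for large $m$ and all $\ell\le2\delta m$,
$$\|\nu^k\,{:}G(\hat ZG)^k{:}\|_\ell\le A'(k+1)e^{-\delta k}.$$
Let $h$ be a real odd polynomial of degree at most $\delta m$. For $k\le\delta m$ and large $m$, the level $\ell$ in Lemma A.1(c) is at most $2\delta m$. That lemma, with (6) and (7), gives
$$K(T_h)\le A''\sup_{\mathcal C}|h|\sum_{k\ge0}(k+1)e^{-\delta k/2},\tag{10}$$
where $A''$ does not depend on $m$ or $h$.

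Reflect $E\cup\mathcal C$ in both axes, and add the vertical segments joining its points to the real axis. The resulting compact set has connected complement, and it lies in $\Omega_\tau$ by Lemma B.1(a). By the Bernstein–Walsh theorem (Walsh, 1935), a function holomorphic near such a set is approximated on it by polynomials, with error decaying geometrically in the degree.

Take degree $\lfloor\delta m\rfloor$ and symmetrize the polynomial to be real and odd. It stays bounded on $\mathcal C$ and is within $O(e^{-\kappa m})$ of $f$ on $[s_0,R]$. Equations (6) and (10) complete the proof. □

### B.4 Proof of Corollary 2.2

(a) By Lemma B.1(a), $\Omega_\tau$ contains the disc $|z|<\tau$ and lies in the strip $|\operatorname{Im}z|<\tau$. The function $f_\gamma$ is holomorphic on $|\operatorname{Im}z|<\gamma$, and its Taylor series at $0$ has radius $\gamma$. Apply Theorem 2.1.

(b) We have $\tau^2\rho(0,s)=s_*^2/s^2$. If $s_0>s_*$, then by Lemma B.1(a) the domain at a slightly larger level misses the imaginary axis. So $\operatorname{sign}(\operatorname{Re}z)$ is a holomorphic extension.

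If $s_0<s_*$, choose $s\in(s_0,s_*)$. The component of $0$ in $\{\tau^2\rho(\cdot,s)>1\}$ is symmetric under $z\mapsto-z$, so by Lemma B.1(b) it contains both $s$ and $-s$. No holomorphic function on it equals $1$ near $s$ and $-1$ near $-s$.

(c) For $s_0=0$, the set $\Omega_\tau$ contains $\mathbb R$. □

## C PROOFS FOR THE FINITE-SIZE CORRECTION

### C.1 Proof of Theorem 3.1

Assume $\|h\|_\infty=1$. For $|\operatorname{Im}z|=y>0$, the matrix $\Gamma=yG(z)$ is a symmetric contraction. Put $x=\|\Gamma_{12}\|_F^2\in[0,m]$. Its rows have norm at most one, so $\|\Gamma_{11}\|_F^2\le m-x$ and $\|\Gamma_{22}\|_F^2\le n-x$.

Take $\lambda=\sqrt{mn}$ and $\theta=(n-x)/(\lambda-x)$, with $\theta=1$ if $m=n$. Since $(m-x)(n-x)\le(\lambda-x)^2$, condition (2) holds. Also $\sqrt{n/m}\le\theta\le1+\sqrt{n/m}$. The second part of Lemma A.2 therefore gives
$$\|\nu^kM_k\|_\ell\le2\sqrt{n/m}\,(k+1)\,\tau^k\big(1+4\sqrt{\ell/m}\big)^k.$$

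For $k\ge1$, deform the cycle in (7) to the two lines $\operatorname{Im}z=\pm y$. After Wick ordering, the integrand is a block of $h(z)y^{1-k}GM_kG$. By the spectral theorem,
$$\int_{\mathbb R}\|G(t\pm iy)\psi\|^2\,dt=\frac\pi y\|\psi\|^2,$$
and the same holds for $G^*$. By Cauchy–Schwarz in $t$, the matrix $\nu^k{:}P_k{:}$ is thus the $(1,2)$ block of a matrix polynomial whose $\|\cdot\|_\ell$ norm is at most
$$2\sqrt{n/m}\,(k+1)\,e^{\xi y}\,(\tau/y)^k\big(1+4\sqrt{\ell/m}\big)^k.$$

Apply Lemma A.1(c) with $\delta=\epsilon/5$. The assumption on $m$ gives $4\sqrt{\ell/m}\le4\sqrt{k/m}+\delta/2$. Choose $y=e^{3\delta}\tau(1+4\sqrt{k/m})$ and put $L=e^{3\delta}\tau\xi$. Then
$$\big(\mathbb E\|\nu^k{:}P_k{:}\|_{\rm op}^2\big)^{1/2}\le2\sqrt{n/m}\,(k+1)\exp\big(-2\delta k+L+4L\sqrt{k/m}\big).$$
This also holds for $k=0$. Use $4L\sqrt{k/m}\le\delta k+4L^2/(\delta m)$ and sum over $k$ in (6):
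$$K(T_h)\le2\sqrt{n/m}\,(1-e^{-\delta})^{-2}\exp\Big(L+\frac{4L^2}{\delta m}\Big).$$
Finally, $e^{3\delta}\le1+\epsilon$, $(1-e^{-\delta})^{-1}\le6/\epsilon$, and $4L^2/(\delta m)\le80(\tau\xi)^2/(\epsilon m)\le\epsilon\tau\xi$. □

### C.2 Proof of Corollary 3.2

Let $\mathsf K_0$ and $\mathsf K_1=-\mathsf K_0'$ be the modified Bessel functions of the second kind. Integrating the identity $\int_0^\infty\mathsf K_0(t)\cos(tx)\,dt=\frac\pi2(1+x^2)^{-1/2}$ by parts gives
$$f_\gamma(x)=\frac2\pi\int_0^\infty\mathsf K_1(t)\sin(tx/\gamma)\,dt.$$
Let $h_L$ be this integral truncated at $L$. Take $T=T_{h_L}$ with $L=\eta^2m/1280$, which is at least one if $A$ is large. By (6), the bias is at most $\frac2\pi\mathsf K_0(L)\le e^{-L}$.

The function $h_1$ has bandwidth $1/\gamma$ and $\|h_1\|_\infty\le2$. Apply Theorem 3.1 with $\epsilon=\eta/4$ to $h_1$ and to each $\sin(tx/\gamma)$ with $1\le t\le L$. We have $(1+2\epsilon)\tau/\gamma\le1-\eta/4$, and $\mathsf K_1(t)\le2e^{-t}$ for $t\ge1$. Minkowski's inequality gives
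$$K(T)\le72\,\epsilon^{-2}\sqrt{n/m}\,\Big(2e+2\int_1^Le^{-\eta t/4}dt\Big)\le A\eta^{-3}\sqrt{n/m}.\qquad\square$$

## D PROOFS FOR THE COST BEYOND THE THRESHOLD

### D.1 Proof of Theorem 4.1

Rescale so that $\tau=1$, and take $g$ from Lemma A.3(a) with $H_0=0$. The bias assumption gives $1/2\le g\le3/2$ on $[s,1]$. Put $L=\max\{1,\log(K(m/n)^{1/4})\}$. The lemma gives $|g(z)|\le\frac32e^L$ for $|z|\le5/6$.

Since $g$ is odd, $F(w)=g(\sqrt{s^2+w^2})^2$ is entire and vanishes at $\pm is$. On the disc $|w|\le2/3$ we have $|F|\le\frac94e^{2L}$, and on its real diameter $|F|\le\frac94$. In either half-disc, the harmonic measure of the arc is
$$\frac2\pi\Big|\arg\frac{2/3+w}{2/3-w}\Big|\le\frac{6|w|}{\pi}.$$
The maximum principle for $\log|F|$ therefore gives $|F|\le\frac94e^2$ on $|w|\le r:=\pi/(6L)$. Using the two zeros in Jensen's formula,
$$\tfrac14\le|F(0)|\le\tfrac94e^2(s/r)^2.$$
If $s\ge r$, this inequality holds trivially. Thus $L\ge\pi/(18es)>1/(16s)>1$, which proves the lower bound.

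For the upper bound, let $h(x)=\frac2\pi\int_0^{\xi x}\frac{\sin t}{t}dt$ with $\xi=4/(\pi s)$. This function has bandwidth $\xi$, $h(0)=0$ and $\|h\|_\infty\le1.18$. For $x\ge s$, we have $|1-h(x)|\le2/(\pi\xi x)\le1/2$. Apply (6) and Theorem 3.1 with $\epsilon=1$. □

### D.2 Proof of Corollary 4.2

For unit vectors $u,v$ and $x\ge2\gamma$, either target sends $xuv^\top$ to $t\,uv^\top$ with $2/\sqrt5\le t\le1$. A rule with bias at most $1/3$ therefore has mean within $1/2$ of $uv^\top$. Apply Theorem 4.1 with $s=2\gamma$. □

### D.3 Proof of Proposition 4.3

Put $\nu=C/(N\mu)$.

(i) If there are $k$ releases, they are independent copies of $\bar G+\sqrt k\,\nu Z$. Their average has the law of $\bar G+\nu Z$. The deviations from the average are independent of it and have a law that does not depend on $\bar G$. Any direction computed from the releases is therefore a randomized rule applied to the average.

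Since $\tau\le C$, each input used in Theorem 4.1 is the mean gradient of an admissible dataset of identical records. The proof of Corollary 4.2 now applies.

(ii) The function $f_\gamma$ is $1/\gamma$-Lipschitz. For symmetric matrices $S,S'$ with orthonormal eigenpairs $(\lambda_i,u_i)$ and $(\lambda'_j,u'_j)$,
$$\|f_\gamma(S)-f_\gamma(S')\|_F^2=\sum_{i,j}|f_\gamma(\lambda_i)-f_\gamma(\lambda'_j)|^2\langle u_i,u'_j\rangle^2\le\gamma^{-2}\|S-S'\|_F^2.$$
Applied to matrices of the form $\hat H$, this shows that $Q_{f_\gamma}(\bar G)$ has sensitivity at most $C/(N\gamma)$. Hence $Q_{f_\gamma}(\bar G)+(\nu/\gamma)Z$ is $\mu$-GDP and unbiased. The magnitude bound follows from $(\mathbb E\|Z\|_{\rm op}^2)^{1/2}\le3\sqrt n$ and $\nu\sqrt n=(n/m)^{1/4}\tau$. □
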